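\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathcal{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\top}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\Cs}{\mathsf{C}^{*}}
\newcommand{\CS}{\mathsf{C}^{\mathsf{S}*}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Ws}{\mathsf{W}^{*}}
\newcommand{\WS}{\mathsf{W}^{\mathsf{S}*}}

\title{\bf Specialized Equilibria of Public Goods Games over Networks: Cost and Cycles of Length Divisible by Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

In the public goods game of Bramoull\'e and Kranton, an equilibrium is specialized if each agent either exerts the full stand-alone effort or free rides. Pandit and Kulkarni proved that on a forest some specialized equilibrium has the least cost of all equilibria, and that this can fail on other networks. We show that the property holds for every subset of participating agents if and only if every induced cycle of the network has length divisible by three. On such a network, every equilibrium can be replaced by a specialized equilibrium of the same cost in which all free riders still free ride and any one prescribed contributor specializes. The same networks arise if one asks, again for every set of participants, that specialized equilibria maximize equilibrium welfare in the limit where benefits saturate, or that every connected component of the equilibrium set contain a specialized equilibrium. Excluding one further family of induced subnetworks gives the corresponding characterization for weighted costs. As a by-product, every $d$-regular graph whose induced cycles all have length divisible by three splits into $d+1$ perfect codes. This contains K\"onig's theorem on regular bipartite graphs.

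\section{Introduction}

In the model of Bramoull\'e and Kranton \cite{BK}, agents on a network choose costly efforts, and each enjoys the efforts of its neighbours as well as its own. The game usually has many Nash equilibria, and often a continuum. The simplest are the \textit{specialized} equilibria, in which the members of a maximal independent set do all the work. There are finitely many of them and they can be read off the graph. It is therefore useful to know when nothing is lost by disregarding the others.

Pandit and Kulkarni \cite{PK,PKlcp} posed this as a question of refinement. They proved that on every network a specialized equilibrium attains the \textit{largest} equilibrium effort, for any nonnegative weighting of the agents. The \textit{smallest} effort, which determines cost and governs welfare when benefits saturate quickly, behaves differently. They showed that it is attained by a specialized equilibrium on forests but not on certain cycles, and they left other networks undecided. Later work has treated the largest effort under imperfect substitution \cite{CK1,CK2} and specialized equilibria in directed networks \cite{HSXZ}. We know of no earlier characterization for cost.

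This paper gives one. Call a network \textit{triadic} if each of its induced cycles has length divisible by three. We prove that a network is triadic exactly when a specialized equilibrium minimizes cost no matter which agents take part. Triadic networks include all forests, all chordal networks, and all networks obtained from an arbitrary graph by replacing each link with a path of three links. On these networks we prove more than equality of the two minima: \textit{each} equilibrium can be rounded to a specialized one without changing its cost or recruiting a free rider.

The closest result in graph theory is due to Milani\v{c} \cite{Mil}. He showed that every induced subgraph of a graph has a perfect code if and only if the graph is triadic and has no induced copy of two five-vertex graphs, the bull and the fork. A perfect code is always a cheapest equilibrium, so his graphs have the property we study. However, they do not even include all trees. The argument for forests in \cite{PK,PKlcp} rests on a different fact, namely that contributors occur only alone or in adjacent pairs. In a triadic network the contributors can form a large connected graph of any degree (Example~\ref{ex:konig}). Our proof instead compares sets of specialists two at a time, and uses a polyhedral induction to show that such comparisons suffice.

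\subsection{Model, terminology and main results}

A \textit{network} is a finite simple graph $G=(V,E)$ with $n$ agents and adjacency matrix $A$. The set of neighbours of $i$ is $N_i$. A \textit{subnetwork} always means a nonempty \textit{induced} subgraph $G_U$, $U\subseteq V$. It is the network that remains when only the agents in $U$ take part. For a profile of efforts $x\geq0$, agent $i$ has utility
\[
b(\E_i(x))-cx_i,\qquad\text{where}\quad \E_i(x):=x_i+\sum_{j\in N_i}x_j .
\]
Here $c>0$, the benefit function $b$ is concave and nondecreasing, and $b(t)-ct$ has a unique maximizer $e^*>0$. This covers the smooth strictly concave benefits of \cite{BK,PK}. We choose units so that $e^*=1$.

Let $\NE(G)$ be the set of Nash equilibria. The agents in $\supp(x)=\{i\mid x_i>0\}$ are the \textit{supporting agents} of $x$, and the others are \textit{free riders}. An equilibrium is \textit{specialized} if all efforts are $0$ or $1$, and \textit{distributed} if all efforts are positive. The \textit{cost} of $x$ is $c\,\e\tr x$, where $\e$ is the vector of ones. Its \textit{welfare} $\W(x)$ is the sum of the utilities. We write $\Cs$ and $\Ws$ for the least cost and the greatest welfare over all equilibria, and $\CS$ and $\WS$ for the same quantities over specialized equilibria. For $n\geq2$ the \textit{concavity} of $b$ is, as in \cite{BK,PK},
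\[
\sigma_b:=\frac{b(n)-b(1)}{c(n-1)}\in[0,1).
\]
The limit $\sigma_b\to0$ is taken with $n$, $c$ and $e^*$ fixed. In this limit benefits saturate at $e^*$.

A \textit{rounding} of an equilibrium $x$ is a maximal independent set $S$ such that
\[
S\subseteq\supp(x)\qquad\text{and}\qquad |S|=\e\tr x .
\]
Thus a rounding is a specialized equilibrium with the same cost as $x$ in which the free riders of $x$ continue to free ride. The following is our main result.

\begin{theorem}\label{thm:main}{\bf (Cost of specialized equilibria)}\\
For a network $G$ with at least two agents, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $G$ is triadic, i.e., every induced cycle of $G$ has length divisible by three.
\item In every subnetwork, for every equilibrium $x$ and every $r\in\supp(x)$, some rounding of $x$ contains $r$.
\item In every subnetwork, $\Cs=\CS$.
\item In every subnetwork, $\Ws-\WS\to0$ as $\sigma_b\to0$.
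\item In every subnetwork, the total effort of every equilibrium is an integer.
\item In every subnetwork, every connected component of the set of equilibria contains a specialized equilibrium.
\end{enumerate}
When these conditions hold and $x$ is rational, a rounding as in (b) can be found in polynomial time.
\end{theorem}

There are two reasons for quantifying over subnetworks. First, adding an agent linked to everyone makes $\Cs=\CS=c$ in any network, so the equality for $G$ alone excludes no induced subgraph. Second, a $d$-regular network has $\Cs=cn/(d+1)$ \cite[Lemma 8]{PKlcp}. The equality for such a network is then equivalent to the existence of a perfect code, which is NP-complete to decide \cite{Kra}.

Theorem~\ref{thm:main} extends the results on cost and on limiting welfare in \cite[Theorems 2(b) and 1(b)]{PK} from forests to the largest possible class closed under taking subnetworks. It also shows that the equilibrium costs of a triadic network are exactly $c$ times the sizes of its maximal independent sets. Hence all equilibria of a triadic network have the same cost if and only if the network is well-covered. On chordal networks, $\Cs$ can be computed in polynomial time with Farber's algorithm for a smallest maximal independent set \cite{Far}.

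Our second result describes distributed equilibria. A \textit{perfect code} is a set $S$ containing exactly one member of $\{i\}\cup N_i$ for each agent $i$. We identify $S$ with its characteristic vector $\one_S$ when forming sums.

\begin{theorem}\label{thm:dist}{\bf (Distributed equilibria in triadic networks)}\\
Let $G$ be a triadic network.
\begin{enumerate}[label=(\alph*)]
\item Suppose $G$ has a distributed equilibrium. For each integer $N\geq1$, every nonnegative integer vector $z$ with $(A+I)z=N\e$ is a sum of $N$ perfect codes. In particular, every distributed equilibrium is a convex combination of perfect codes.
\item If $G$ is $d$-regular, then $V$ can be partitioned into $d+1$ perfect codes.
\end{enumerate}
\end{theorem}

An equilibrium with free riders need not be a convex combination of its roundings. This matters to a planner who weighs the efforts of different agents differently. Our third result identifies the obstruction.

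Call $X\subseteq V$ \textit{paired} if every $a\in X$ has exactly one neighbour $\bar a$ in $X$. The sets $\{a,\bar a\}$ are the \textit{pairs} of $X$. A \textit{necklace} is a network consisting of a paired set $X$, with pairs $P_1,\dots,P_k$ ($k\geq2$), and $k$ further agents $w_1,\dots,w_k$. Each $w_i$ has exactly two neighbours in $X$, one in $P_i$ and one in $P_{i+1}$, with indices modulo $k$. Links among the $w_i$ are arbitrary. The pair $P_i$ is \textit{folded} if $w_{i-1}$ and $w_i$ have the same neighbour in it. The necklace is \textit{odd} if it has an odd number of folded pairs. A six-cycle with a pendant agent attached to every second vertex is an odd necklace, and it is triadic.

\begin{theorem}\label{thm:weighted}{\bf (Weighted cost of specialized equilibria)}\\
For a network $G$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $G$ is triadic and no subnetwork of $G$ is an odd necklace.
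\item In every subnetwork, every equilibrium is a convex combination of its roundings.
\item In every subnetwork, for every vector of weights $\mu\geq0$, some specialized equilibrium minimizes $\mu\tr x$ over all equilibria.
\end{enumerate}
When these conditions hold and $b$ is affine on $[1,\infty)$, we have $\Ws=\WS$ for every value of $\sigma_b$.
\end{theorem}

Every necklace contains a cycle, so Theorem~\ref{thm:weighted} applies in particular to forests. Table~\ref{tab} collects the two characterizations.

\begin{table}[ht]
\centering
\begin{tabular}{|p{0.44\textwidth}|p{0.11\textwidth}|p{0.15\textwidth}|p{0.16\textwidth}|}
\hline
\textit{In every subnetwork, does some specialized equilibrium \dots} & Not triadic & Triadic, with an odd necklace & Triadic, with no odd necklace\\ \hline
minimize cost? & no & yes & yes\\ \hline
maximize welfare in the limit $\sigma_b\to0$? & no & yes & yes\\ \hline
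lie in each component of the equilibrium set? & no & yes & yes\\ \hline
minimize each weighted cost? & no & no & yes\\ \hline
\end{tabular}
\caption{\label{tab}The answers given by Theorems~\ref{thm:main} and~\ref{thm:weighted}. All optima are over equilibria.}
\end{table}

\subsection{Organization of the paper}

Section~\ref{sec:back} fixes notation and records two elementary facts. Section~\ref{sec:structure} contains the main argument, which constructs roundings in triadic networks. Theorems~\ref{thm:main}, \ref{thm:dist} and~\ref{thm:weighted} are proved in Sections~\ref{sec:cost}, \ref{sec:regular} and~\ref{sec:weighted}, respectively. Section~\ref{sec:conc} lists what remains open.

\section{Background}\label{sec:back}

\subsection{Dominating sets and paired sets}

For $S\subseteq V$ write $\E_i(S):=\E_i(\one_S)$. The set $S$ \textit{dominates} agent $i$ if $\E_i(S)\geq1$, and it dominates a set of agents if it dominates each of them. Maximal independent sets are the independent sets that dominate $V$. A \textit{transversal} of a paired set $X$ contains exactly one agent from each pair and no others. Every transversal of $X$ dominates $X$. Paired sets arise in the following way.

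\begin{lemma}\label{lem:diff}
Suppose $\E_i(S)=\E_i(S')=1$ for all $i\in S\cup S'$. Then the symmetric difference $S\triangle S'$ is paired, and $S\setminus S'$ and $S'\setminus S$ are transversals of it.
\end{lemma}

\begin{proof}
Both $S$ and $S'$ are independent. An agent of $S\setminus S'$ has exactly one neighbour in $S'$, and that neighbour is not in $S$. The same holds with $S$ and $S'$ exchanged.
\end{proof}

\subsection{Equilibria and linear complementarity}

The best response of agent $i$ is $\max\{0,1-\sum_{j\in N_i}x_j\}$. Hence, as observed in \cite{BK,PK}, $x$ is an equilibrium if and only if
\begin{equation}\label{eq:NE}
x_i\geq0,\qquad \E_i(x)\geq1,\qquad x_i(\E_i(x)-1)=0\qquad\text{for all } i\in V.
\end{equation}
This is a linear complementarity problem with the symmetric matrix $M:=A+I$, since $\E_i(x)=(Mx)_i$. Its binary solutions are the maximal independent sets. Deleting a free rider from the network leaves an equilibrium. The normalized equilibria $x/\e\tr x$ are the Karush--Kuhn--Tucker points of the Motzkin--Straus problem of minimizing $y\tr My$ over the simplex \cite{MS,BTP}, so our results can also be read as statements about that problem.

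For $U\subseteq V$ define
\[
F(U):=\{y\geq0\mid \supp(y)\subseteq U,\ \ \E_i(y)=1\ (i\in U),\ \ \E_i(y)\geq1\ (i\notin U)\}.
\]
This is a rational polytope, and by \eqref{eq:NE} all its points are equilibria. The next lemma uses the double counting of \cite[Lemma 5]{PKlcp}.

\begin{lemma}\label{lem:count}
Let $x\in\NE(G)$ and $U=\supp(x)$.
\begin{enumerate}[label=(\alph*)]
\item If $S\subseteq U$ dominates $U$, then $|S|\geq\e\tr x$, with equality if and only if $S$ is a perfect code of $G_U$. In particular, every subset of $U$ of size $\e\tr x$ that dominates $V$ is a rounding of $x$.
\item $F(U)$ contains $x$ and all roundings of $x$. If $y\in F(U)$, then $\e\tr y=\e\tr x$, and every rounding of $y$ is a rounding of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any vector $z$ supported in $U$,
\[
\sum_{i\in U}x_i(\E_i(z)-1)=z\tr Mx-\e\tr x=\e\tr z-\e\tr x .
\]
Taking $z=\one_S$ proves (a), because perfect codes are independent. Part (a) shows that roundings lie in $F(U)$, and taking $z=y$ proves the rest of (b).
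\end{proof}

\section{Structure of equilibria in triadic networks}\label{sec:structure}

We begin with a selection lemma for paired sets. We use it to show that free riders never obstruct a rounding, provided the network of supporting agents has enough perfect codes. We then construct those codes by induction.

\subsection{Choosing one agent from each pair}

A \textit{chord} of a path or cycle is a link of $G$ that joins two of its vertices but is not one of its links. In particular, a link between the two ends of a path with at least three vertices is a chord.

\begin{lemma}\label{lem:path}
In a triadic network, let
\[
w_0,\ a_1,\ a_1',\ w_1,\ a_2,\ a_2',\ w_2,\ \dots,\ a_k,\ a_k',\ w_k\qquad(k\geq1)
\]
be a path each of whose chords joins two of the agents $w_i$. Then the path has no chord.
\end{lemma}

\begin{proof}
A chord $w_iw_j$ with $j-i>0$ as small as possible closes an induced cycle of length $3(j-i)+1$.
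\end{proof}

The procedure in the next proof is the familiar propagation of forced choices in satisfiability \cite{EIS}. What has to be shown is that in a triadic network it never leads to a conflict.

\begin{lemma}\label{lem:select}{\bf (Selection from pairs)}\\
Let $X$ be a paired set in a triadic network. Let $W$ be a set of agents outside $X$, each with at least two neighbours in $X$. Then every $r\in X$ belongs to a transversal of $X$ that dominates $W$.
\end{lemma}

\begin{proof}
We use induction on $|X|$. Put $s_1=r$. Given $s_1,\dots,s_t$ from distinct pairs, call these agents \textit{chosen}, their partners \textit{rejected}, and the rest of $X$ \textit{open}. Suppose some agent of $W$ has exactly two neighbours in $X$, one rejected and one open. Call this agent $w_{t+1}$, and let $s_{t+1}$ be its open neighbour. Continue until there is no such agent. From now on the three labels refer to the final state.

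Let $\Gamma$ be the tree formed by the links $s_t\bar s_t$ and by the two links from each $w_t$ into $X$, rooted at $s_1$. It has three properties.
\begin{enumerate}[label=(\roman*)]
\item Along a path leading away from the root, the agents are in turn chosen, rejected, in $W$, chosen, rejected, in $W$, and so on.
\item Only rejected agents can have more than one child.
\item A link of $G$ between vertices of $\Gamma$ either belongs to $\Gamma$ or joins two agents of $W$.
\end{enumerate}
Property (iii) holds because $X$ is paired and each $w_t$ has only two neighbours in $X$.

We claim that an agent $w\in W$ with no chosen neighbour has at most one rejected neighbour. Such an agent is not in $\Gamma$. Suppose the claim fails, and take distinct rejected neighbours $p,q$ of $w$ at the least possible distance in $\Gamma$. Let $Z$ be the cycle formed by $w$ and the path of $\Gamma$ from $p$ to $q$. By the choice of $p$ and $q$, they are the only neighbours of $w$ in $X$ that lie on $Z$. Together with (iii), this shows that every chord of $Z$ joins two agents of $W$.

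Let $z$ be the vertex of the path from $p$ to $q$ that is nearest the root. It is $p$, or $q$, or a vertex with two children, so it is rejected. Walk around $Z$ from $z$ towards $w$, in either direction. By (i) we meet zero or more triples, each consisting of an agent of $W$, a chosen agent and a rejected agent, and then we meet $w$. Hence $Z-z$ is a path of the form in Lemma~\ref{lem:path}, with some $k\geq1$ and with the agents of $W$ in the positions $w_0,\dots,w_k$. By that lemma $Z$ has no chord. But $Z$ has $3k+2$ vertices, a contradiction. This proves the claim.

Let $W'$ consist of the agents of $W$ with no chosen neighbour. Each of them has at least two open neighbours. Otherwise, by the claim, it would have exactly one rejected and exactly one open neighbour, and the procedure would not have stopped. If no agent is open, then $W'$ is empty and the chosen agents form the required transversal. Otherwise the open agents form a smaller paired set. By induction it has a transversal that dominates $W'$, and we add the chosen agents to this transversal.
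\end{proof}

\subsection{Equilibria with free riders}

For $k\geq1$, consider the following statement.
\begin{quote}
$(H_k)$\quad In every triadic network that has at most $k$ agents and admits a distributed equilibrium, every agent belongs to a perfect code.
\end{quote}

\begin{lemma}\label{lem:free}{\bf (Free riders do not obstruct rounding)}\\
Assume $(H_k)$. Let $x$ be an equilibrium of a triadic network $G$ of any size, and suppose every connected component of $G_{\supp(x)}$ has at most $k$ agents. Then every $r\in\supp(x)$ belongs to a rounding of $x$.
\end{lemma}

\begin{proof}
Let $U=\supp(x)$. We use induction on $|V|+|U|$. If $U=V$, apply $(H_k)$ to each component. This gives a perfect code of $G$ containing $r$, which is a rounding by Lemma~\ref{lem:count}(a).

Now let $w_0$ be a free rider. It has a neighbour $p\in U$. By induction, the equilibrium $x$ of $G-w_0$ has a rounding $S$ containing $p$. Then $S$ also dominates $w_0$, so it is a rounding of $x$ in $G$. We may assume $r\notin S$. There are two cases.

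\medskip\noindent\textbf{Case I}: \textit{some free rider $w$ has at least two neighbours in $S$.} By induction, the equilibrium $x$ of $G-w$ has a rounding $S'$ containing $r$. Both $S$ and $S'$ are perfect codes of $G_U$. By Lemma~\ref{lem:diff}, the set $X=S\triangle S'$ is paired, and it contains $r$.

Let $K=S\cap S'$, and let $W$ be the set of agents outside $X$ that $K$ does not dominate. An agent of $W$ other than $w$ has a neighbour in $S\setminus K$ and a neighbour in $S'\setminus K$. If $w\in W$, then $w$ has two neighbours in $S\setminus K$. So Lemma~\ref{lem:select} gives a transversal $T$ of $X$ that contains $r$ and dominates $W$. The set $K\cup T\subseteq U$ dominates $V$ and has size $|S|=\e\tr x$. By Lemma~\ref{lem:count}(a) it is a rounding of $x$.

\medskip\noindent\textbf{Case II}: \textit{every free rider has exactly one neighbour in $S$.} Then $M\one_S=\e$. Let $t=\min_{i\in S}x_i>0$. The agent $r$ has a neighbour $j\in S$, and $x_j\leq1-x_r$, so $t<1$. The vector
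\[
y=\frac{x-t\one_S}{1-t}
\]
is nonnegative and satisfies $My-\e=(Mx-\e)/(1-t)$. Hence $y\in F(U)$. Its support is a proper subset of $U$ and contains $r$. By induction $y$ has a rounding containing $r$, and by Lemma~\ref{lem:count}(b) this is a rounding of $x$.
\end{proof}

\subsection{Distributed equilibria}

It remains to prove $(H_k)$ for all $k$. The difficult case is a distributed equilibrium that is the only solution of $Mx=\e$, since it cannot be moved to an equilibrium of smaller support. To gain a degree of freedom we allow one agent to receive too little. For $r\in V$ let
\[
\Pi_r:=\{y\geq0\mid \E_i(y)=1\ \text{for all } i\neq r,\ \ \E_r(y)\leq1\}.
\]
This is a polytope contained in $[0,1]^n$. Call a vector \textit{positive} if all its coordinates are positive.

\begin{lemma}\label{lem:code}{\bf (Existence of perfect codes)}\\
Let $G$ be triadic and let $r$ be an agent with at least one neighbour. If $\Pi_r$ contains a positive vector $x$, then $\E_r(x)=1$ and $r$ belongs to a perfect code of $G$. Consequently, $(H_k)$ holds for every $k$.
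\end{lemma}

\begin{proof}
The first assertion, for all networks with at most $k$ agents, implies $(H_k)$. To see this, apply it to each component with two or more agents, and note that an isolated agent is a perfect code of its own component.

We prove the first assertion by induction on $n$. If $n=2$, then $G$ is a single link and the assertion is clear. Let $n\geq3$. By induction $(H_{n-1})$ holds, so Lemma~\ref{lem:free} is available with $k=n-1\geq2$.

\medskip\noindent\textbf{Step 1}: \textit{Let $r$ be any non-isolated agent such that $\Pi_r$ contains a positive vector $x$. Then every extreme point $y$ of $\Pi_r$ that has a zero coordinate is binary.}

Put $s=1-\E_r(x)\geq0$, so that $Mx=\e-s\one_{\{r\}}$. By the symmetry of $M$, every vector $z$ satisfies
\[
\sum_{i\neq r}x_i\E_i(z)=\e\tr z-sz_r-x_r\E_r(z).
\]
For $T\subseteq V$ and any $y\in\Pi_r$, taking $z=\one_T-y$ gives
\begin{equation}\label{eq:key}
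\sum_{i\neq r}x_i\big(\E_i(T)-1\big)=\big(|T|-\e\tr y\big)-s\big((\one_T)_r-y_r\big)-x_r\big(\E_r(T)-\E_r(y)\big).
\end{equation}
If $T$ dominates $V\setminus\{r\}$, the left side is nonnegative, and it vanishes only if $\E_i(T)=1$ for all $i\neq r$.

Now let $y$ be an extreme point with a zero coordinate, so that $|\supp(y)|\leq n-1$. Recall that $y$ is the only vector satisfying with equality all the constraints of $\Pi_r$ that are tight at $y$.

\smallskip\noindent\textit{Case I}: $\E_r(y)=1$. Then $y\in\NE(G)$. By Lemma~\ref{lem:free} it has a rounding $T$, which we take to contain $r$ if $y_r>0$. On the right of \eqref{eq:key} the first bracket is zero and the other two are nonnegative. So both sides vanish, $\E_r(T)=1$, and $M\one_T=\e$. Since $T\subseteq\supp(y)$, every constraint tight at $y$ is tight at $\one_T$. Hence $y=\one_T$.

\smallskip\noindent\textit{Case II}: $\E_r(y)<1$ and $y_r=0$. Then $y$ is an equilibrium of $G-r$. By Lemma~\ref{lem:free} it has a rounding $T$ in $G-r$, which we take to contain a neighbour of $r$ if $\E_r(y)>0$. The right side of \eqref{eq:key} equals $-x_r(\E_r(T)-\E_r(y))$. If $\E_r(y)>0$ this is negative, which is impossible. So $\E_r(y)=0$, and $\E_r(T)=0$ because $T\subseteq\supp(y)$. Both sides of \eqref{eq:key} vanish, and $y=\one_T$ as in Case I.

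\smallskip\noindent\textit{Case III}: $\E_r(y)<1$ and $y_r>0$. We show that this case cannot occur. The agent $r$ has no neighbour in $\supp(y)$, since otherwise the induction hypothesis for $G_{\supp(y)}$ would give $\E_r(y)=1$. Thus $\E_r(y)=y_r<1$.

Add a new agent $r'$ linked only to $r$, and give it effort $1-y_r$. The new network is triadic, and the new profile is an equilibrium of it. The components of its support are $\{r,r'\}$ and subsets of $\supp(y)$, so each has at most $n-1$ agents. By Lemma~\ref{lem:free} there is a rounding containing $r'$. Remove $r'$ from it and call the result $T$. Then $T\subseteq\supp(y)\setminus\{r\}$, the set $T$ dominates $V\setminus\{r\}$, and
\[
\E_r(T)=0,\qquad |T|=\e\tr y-y_r .
\]
The right side of \eqref{eq:key} is therefore
\[
-y_r+sy_r+x_ry_r=-y_r\sum_{j\in N_r}x_j<0,
\]
a contradiction. This completes Step 1.

\medskip\noindent\textbf{Step 2}: \textit{If $G$ has a distributed equilibrium $\hat x$, then $M$ is singular.}

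Suppose $M$ is nonsingular, and let $p$ be any non-isolated agent. Then $\Pi_p$ consists of the nonnegative vectors of the form $\hat x-tM^{-1}\one_{\{p\}}$ with $t\geq0$. Since $\hat x$ is positive and $\Pi_p$ is bounded, $\Pi_p$ is a segment of positive length with $\hat x$ at one end. The other end has a zero coordinate and has $t>0$. By Step 1 it is the characteristic vector of a set $S_p$, and so
\begin{equation}\label{eq:near}
\E_p(S_p)=0,\qquad \E_i(S_p)=1\quad\text{for all } i\neq p.
\end{equation}
(Equations of this shape also occur in Padberg's analysis of minimally imperfect graphs \cite{Pad}.) It follows that
\begin{equation}\label{eq:small}
|S_p|=\hat x\tr M\one_{S_p}=\e\tr\hat x-\hat x_p<\e\tr\hat x .
\end{equation}

The network has a link $pq$, since $r$ is not isolated. Put $S=S_p$, $S'=S_q$ and $O=V\setminus(S\cup S')$. By \eqref{eq:near}, both $p$ and $q$ lie in $O$. Hence $S\triangle S'$ is paired, by Lemma~\ref{lem:diff}. Every agent of $O$ has exactly one neighbour in $S$ and exactly one in $S'$, except that $p$ has none in $S$ and $q$ has none in $S'$. For $w\in O\setminus\{q\}$ let $f(w)$ be its neighbour in $S'$.

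Let $R$ be the smallest subset of $S'\setminus S$ such that
\begin{itemize}
\item $f(p)\in R$, and
\item if $a\in R$ and $w\in O\setminus\{q\}$ is adjacent to $\bar a$, then $f(w)\in R$.
\end{itemize}
These rules do stay inside $S'\setminus S$. In the first, $p$ has no neighbour in $S$. In the second, the only neighbour of $w$ in $S$ is $\bar a$, which is not in $S'$.

Let $T$ be obtained from $S$ by replacing $\bar a$ with $a$ for each $a\in R$. Then $T$ dominates $S\cup S'$ and $p$. It also dominates every $w\in O\setminus\{p,q\}$: either the neighbour of $w$ in $S$ has been kept, or $f(w)\in R$. But $|T|=|S|<\e\tr\hat x$ by \eqref{eq:small}, so $T$ does not dominate $V$, by Lemma~\ref{lem:count}(a). Hence $T$ does not dominate $q$. This means that $q$ is adjacent to $\bar a$ for some $a\in R$.

By the definition of $R$, there is consequently a walk
\[
p=w_0,\ a_1,\ \bar a_1,\ w_1,\ \dots,\ a_k,\ \bar a_k,\ w_k=q
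\]
with $k\geq1$, all $a_i\in S'\setminus S$ and all $w_i\in O$. Take a shortest walk of this form. It is a path, because the sets $O$, $S'\setminus S$ and $S\setminus S'$ are disjoint, so that cutting out the part between two visits to a vertex preserves the form. The neighbours of each $w_i$ in $S\cup S'$ are just its neighbours on the path, and $S\triangle S'$ is paired. So every chord joins two of the $w_i$. By Lemma~\ref{lem:path} there is no chord. But $pq$ is a chord. This contradiction completes Step 2.

\medskip\noindent\textbf{Step 3}: \textit{Conclusion.} Let $r$ and $x$ be as in the statement of the lemma, and let $s=1-\E_r(x)$. At a positive extreme point of $\Pi_r$, the $n$ constraints given by the rows of $M$ would all be tight and linearly independent. Step 2 excludes this. So by Step 1 all extreme points of $\Pi_r$ are binary, and $x$ is a convex combination of them.

Since $x_r>0$, one of these points is $\one_S$ with $r\in S$. Then $\E_r(S)=1$, so $S$ is a perfect code containing $r$. If $s>0$, another of them is $\one_{S'}$ with $\E_r(S')=0$. Equation \eqref{eq:key} with $T=S$ and $y=\one_{S'}$ then gives
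\[
|S|-|S'|=s+x_r=1-\sum_{j\in N_r}x_j .
\]
The middle expression is positive and the last is less than one, while the first is an integer. Hence $s=0$.
\end{proof}

\section{Refinement based on cost and welfare}\label{sec:cost}

Section~\ref{sec:structure} supplies the implication from (a) to (b) in Theorem~\ref{thm:main}. The remaining implications are short.

\subsection*{Proof of Theorem \ref{thm:main}}

\textit{(a) implies (b).} Subnetworks of a triadic network are triadic. By Lemma~\ref{lem:code}, $(H_n)$ holds, so Lemma~\ref{lem:free} applies to every equilibrium of every subnetwork.

\medskip\noindent\textit{(b) implies (c), (e) and (f).} An equilibrium has the same total effort as any of its roundings. This gives (c) and (e). By Lemma~\ref{lem:count}(b), an equilibrium $x$ and its roundings lie in the convex set $F(\supp(x))$, which consists of equilibria. This gives (f).

\medskip\noindent\textit{Each of (c), (e) and (f) implies (a).} Suppose some subnetwork is a cycle of length $m$, where $3$ does not divide $m$. The profile $x=\e/3$ is a distributed equilibrium of this cycle. Its total effort $m/3$ is not an integer, so (e) fails. By Lemma~\ref{lem:count}(a), every maximal independent set of the cycle has at least $\lceil m/3\rceil>m/3$ members, so (c) fails.

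The eigenvalues of $M$ for this cycle are $1+2\cos(2\pi j/m)$, $0\leq j<m$, and none of them is zero. Any equilibrium $y$ close to $x$ is distributed, so it solves $My=\e$ and equals $x$. Thus $\{x\}$ is a connected component of the equilibrium set, and (f) fails.

\medskip\noindent\textit{(c) is equivalent to (d).} Let $x$ be an equilibrium of a subnetwork with $m$ agents. Since $1\leq\E_i(x)\leq n$ for each of them,
\[
0\leq\W(x)-\big(mb(1)-c\,\e\tr x\big)\leq m\big(b(n)-b(1)\big)\leq cn(n-1)\sigma_b .
\]
Maximize first over all equilibria and then over the specialized ones, and subtract. This gives
\[
\big|(\Ws-\WS)-(\CS-\Cs)\big|\leq cn(n-1)\sigma_b .
\]
By \eqref{eq:NE}, $\CS-\Cs$ does not depend on $b$. So it is the limit of $\Ws-\WS$ as $\sigma_b\to0$.

\medskip\noindent\textit{Computation.} Maximize $y_r$ over $F(\supp(x))$. By (b) and Lemma~\ref{lem:count}(b), the optimal value is $1$. Replace $x$ by an optimal solution, and repeat with any agent whose effort is still fractional. The support never grows and the total effort never changes. An agent with effort $1$ has no supporting neighbour, so it keeps effort $1$ in all later rounds. After at most $n$ linear programs, all with coefficients $0$ and $1$, we reach a rounding containing $r$. \qed

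\section{Distributed equilibria and regular networks}\label{sec:regular}

When a distributed equilibrium exists, its roundings are perfect codes of the whole network. They can therefore be subtracted one at a time.

\subsection*{Proof of Theorem \ref{thm:dist}}

\begin{enumerate}[label=(\alph*)]
\item Let $x$ be a distributed equilibrium. The vector $z/N$ lies in $F(V)$, and by Theorem~\ref{thm:main} it has a rounding $S\subseteq\supp(z)$. (For $n=1$ this is trivial.) By Lemma~\ref{lem:count}, $S$ is a rounding of $x$ and hence a perfect code of $G$. Thus $z-\one_S$ is a nonnegative integer vector with $M(z-\one_S)=(N-1)\e$. After $N$ such steps we reach a nonnegative vector $z'$ with $Mz'=0$, so $z'=0$.

The extreme points of $F(V)$ are rational, so each of them is an average of perfect codes. Every distributed equilibrium is a convex combination of these extreme points.

\item The profile $\e/(d+1)$ is a distributed equilibrium. Apply (a) with $z=\e$ and $N=d+1$. \qed
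\end{enumerate}

\begin{example}\label{ex:konig}{\bf (K\"onig's theorem)}
Let $B$ be a connected $d$-regular bipartite graph with parts $L$ and $R$. Form a network whose agents are the vertices in $L$ and the edges of $B$. Link each edge to its end in $L$, and link two edges when they have the same end in $R$. This network is connected and $d$-regular, so it has a distributed equilibrium.

The neighbours of an edge consist of a clique and one member of $L$. So an induced cycle of length at least four repeats the pattern ``member of $L$, edge, edge'', and the network is triadic. If a perfect code contains $\ell\in L$, it must contain every vertex at distance two from $\ell$ in $B$, so it equals $L$. The perfect codes that avoid $L$ are the perfect matchings of $B$. For this network, Theorem~\ref{thm:dist}(b) therefore says that the edges of $B$ split into $d$ perfect matchings. This is K\"onig's theorem \cite{Kon}.
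\end{example}

\section{Refinement based on weighted cost}\label{sec:weighted}

Lemma~\ref{lem:select} produces one good transversal of a paired set. To write an equilibrium as an average of roundings, we need a transversal whose complement is also good. Odd necklaces are what can prevent this.

\begin{lemma}\label{lem:neck}
A necklace has a transversal containing exactly one neighbour of each $w_i$ if and only if it is not odd. An odd necklace has no perfect code.
\end{lemma}

\begin{proof}
Encode a transversal by setting $t_i=1$ if it contains the neighbour of $w_{i-1}$ in $P_i$, and $t_i=0$ otherwise. The condition at $w_i$ reads $t_{i+1}=1-t_i$ if $P_i$ is folded, and $t_{i+1}=t_i$ if it is not. These conditions are consistent exactly when the number of folded pairs is even.

Now let $S$ be a perfect code of an odd necklace, and compare $\E_a(S)$ with $\E_{\bar a}(S)$, where $P_i=\{a,\bar a\}$. If $P_i$ is folded, their equality shows that neither $w_{i-1}$ nor $w_i$ is in $S$. If $P_i$ is not folded, it shows that both or neither are in $S$. Some pair is folded, so no $w_i$ is in $S$. Then $S$ is a transversal containing exactly one neighbour of each $w_i$, contrary to the first part.
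\end{proof}

The next lemma is, in network language, the bicolouring theorem of Conforti and Cornu\'ejols for balanced $0,\pm1$ matrices \cite{CC}, which extends a theorem of Berge \cite{Ber}. We include a proof for completeness.

\begin{lemma}\label{lem:split}
Let $X$ be a paired set in a network that has no odd necklace as a subnetwork. Then $X$ has a transversal $T$ such that every agent outside $X$ with at least two neighbours in $X$ has a neighbour in $T$ and a neighbour in $X\setminus T$.
\end{lemma}

\begin{proof}
Say that $T$ \textit{splits} an agent if the agent has a neighbour in $T$ and one in $X\setminus T$. We use induction on $|X|$, the empty case being trivial.

Form a multigraph $D$ whose nodes are the pairs of $X$. For each agent outside $X$ that has exactly two neighbours in $X$, lying in different pairs, put an edge between those pairs. Splitting this agent is a constraint under which the choice in either pair determines the choice in the other. The pairs and agents on a cycle of $D$, including a cycle of length two, induce a necklace. It is not odd, so by Lemma~\ref{lem:neck} the constraints around the cycle are consistent. Hence a transversal $T_0$ that satisfies the constraints on a spanning forest of $D$ satisfies all of them. So does $X\setminus T_0$.

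Take a component $C$ of $D$ and a node $P$ of $C$ such that $C-P$ is connected or empty. Let $T'$ be the transversal of $X\setminus P$ given by induction. It satisfies all constraints within $C-P$, so on $C-P$ it agrees with $T_0$ or with $X\setminus T_0$. Extend it to $P$ in the same way, and call the result $T$. Then $T$ satisfies all constraints at $P$.

Consider an agent outside $X$ with at least two neighbours in $X$. It has two neighbours in $X\setminus P$, or it is adjacent to both members of $P$, or it corresponds to an edge of $D$ at $P$. In each case $T$ splits it.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:weighted}}

\textit{(a) implies (b).} Condition (a) passes to subnetworks, so it suffices to treat an equilibrium $x$ of $G$. Let $U=\supp(x)$. Since $x\in F(U)$, it is enough to show that each extreme point $y$ of $F(U)$ is an average of roundings of $x$.

Choose a positive integer $N$ such that $Ny$ is integral. The network $G_U$ is triadic and has the distributed equilibrium $x$. By Theorem~\ref{thm:dist}(a),
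\[
Ny=\one_{S_1}+\dots+\one_{S_N}
\]
for some perfect codes $S_j$ of $G_U$. Choose this decomposition to minimize the number of pairs $(i,j)$ such that $S_j$ does not dominate the agent $i\in V$. We show that this number is zero by the standard device of recolouring two classes at a time.

Suppose $S_1$ does not dominate $w$. Since $\sum_j\E_w(S_j)\geq N$, we may assume $\E_w(S_2)\geq2$. By Lemma~\ref{lem:diff}, $X=S_1\triangle S_2$ is paired. Let $T$ be the transversal given by Lemma~\ref{lem:split}, let $K=S_1\cap S_2$, and put
\[
S_1'=K\cup T,\qquad S_2'=K\cup(X\setminus T).
\]
Then $\one_{S_1'}+\one_{S_2'}=\one_{S_1}+\one_{S_2}$, and both new sets have size $|S_1|=\e\tr x$.

Consider an agent $i$ with $\E_i(S_1)+\E_i(S_2)\geq2$. It lies in $X$, or it is dominated by $K$, or it lies outside $X$ and has at least two neighbours in $X$. In each case both new sets dominate it. This applies to $w$ and to every agent of $U$. By Lemma~\ref{lem:count}(a), the new sets are therefore perfect codes of $G_U$. An agent with $\E_i(S_1)+\E_i(S_2)\leq1$ is dominated by as many of the new sets as of the old. So the replacement strictly lowers the number that we minimized, a contradiction. Hence every $S_j$ dominates $V$, and each is a rounding of $x$.

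\medskip\noindent\textit{(b) implies (c).} The value of a linear function at a convex combination is at least its least value at the points being combined.

\medskip\noindent\textit{(c) implies (a).} Taking $\mu=\e$ and applying Theorem~\ref{thm:main} shows that $G$ is triadic. Suppose some subnetwork is an odd necklace with $m$ agents. In that subnetwork take $\mu=M\e$, so that each agent is weighted by its degree plus one. Every equilibrium $y$ satisfies $\mu\tr y=\sum_i\E_i(y)\geq m$, with equality if and only if $My=\e$. The profile with effort $1/2$ on the paired set and $0$ elsewhere is an equilibrium that attains equality. A specialized minimizer would thus be a perfect code, and Lemma~\ref{lem:neck} shows that there is none.

\medskip
Finally, suppose $b$ is affine on $[1,\infty)$. Since $\E_i(x)\geq1$ at every equilibrium, welfare agrees on $\NE(G)$ with an affine function of $x$. So (b) gives $\Ws=\WS$. \qed

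\section{Conclusion}\label{sec:conc}

On a cycle whose length is not divisible by three, equal sharing is cheaper than every specialized equilibrium. We have shown that these cycles are the only minimal obstructions. In a network with no such induced cycle, every equilibrium is joined to a specialized one by a segment of equilibria of constant cost. If odd necklaces are excluded as well, every equilibrium is an average of specialized ones.

Two questions remain. First, our welfare statements concern the limit $\sigma_b\to0$ and benefits that are affine beyond $e^*$. We have not characterized the networks on which specialized equilibria maximize welfare for a fixed strictly concave benefit function. Second, we do not know whether triadic networks can be recognized in polynomial time. The rounding algorithm of Section~\ref{sec:cost} needs no such test: if one of its linear programs has value below one, then the network is not triadic.

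\end{document}
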